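# Mean-Field Pricing: Near-Exact Joint Plans with One Draw per Agent under a Blurred Mean Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field diffusion planners aim to sample a reward-tilted law on the trajectories of $N$ interacting agents. We show how to assemble this joint law from exact single-agent planners. Suppose that the agents interact for $H$ steps through a sum of bounded $k$-dimensional signals, blurred by Gaussian noise of variance $\sigma^2\ge C_0H\log 2N$. Transitions and bounded rewards may depend on this sum in any measurable way. Our sampler draws the mean-field flow from an explicit density in dimension $kH$, then draws each agent once under a running price. At every temperature, its KL divergence from the **full $N$-agent target** is $O(kH^2\log(2N)/\sigma^2)$, and $O(H^2/N)$ when $\sigma^2$ is proportional to $N$. Our general bound is tight up to a logarithm among one-pass price samplers. For unblurred log-Lipschitz models with fixed $k$ and Lipschitz constant, the per-agent objective gap is $\tilde O(H^2/N)$, while independent planning can be limited to order $N^{-1/2}$. The flow density can be taken strongly log-concave when agents are coupled only through a concave welfare. Otherwise we do not claim that it can be sampled efficiently. The proofs rest on a dimension-free fact: a sum of $N$ independent vectors with supports of diameter one becomes log-concave after adding Gaussian noise of variance $C_0\log 2N$. This order is necessary.

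## 1 Introduction

Diffusion planners turn decision making into sampling. They model the trajectories in a dataset and tilt that law toward high return (Levine, 2018; Janner et al., 2022). With $N$ agents, the tilted law lives on a space whose dimension grows with $N$, and the tilt couples all the agents.

Li, Wang and Jin (2026) approach this problem with Mean-Field Diffuser. They introduce a value-weighted entropy objective, a score built from individual and population terms, and coarse-to-fine generation. They report a residual of order $N^{-1/2}$ in the objective and a mean-field term of order $H^2/\sqrt N$ in welfare. Their analysis assumes Lipschitz regularity, a log-Sobolev inequality, propagation of chaos, and an effective Lipschitz constant of order $1/H$.

We study the question behind that design: **how accurately can the joint plan be built from one population-level decision and $N$ single-agent decisions?** There are three obstacles. **(C1)** Errors in the mean field can grow exponentially through the dynamics. **(C2)** Agents in the optimal plan compensate for one another's fluctuations, which independent samples cannot do. **(C3)** Individual trajectory laws may be discrete, multimodal and high-dimensional.

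We introduce **Mean-Field Pricing**. It conditions on the entire mean-field flow and uses a price to make later agents correct the deviations of earlier ones. Our contributions are:

1. **Log-concavity of blurred sums (C3).** Gaussian noise of logarithmic variance makes every sum of independent vectors of bounded diameter log-concave, in any dimension (Theorem 4.1). At the same noise level we prove a saddlepoint formula with a uniform error bound on the whole space (Theorem 4.3).
2. **A guarantee for the whole joint law (C1, C2).** For blurred mean fields and exact single-agent planners, Theorem 4.4 bounds the joint KL divergence with one draw per agent. It assumes no continuity, monotonicity or functional inequality. For fixed $k$ and $H$, the total variation error vanishes once the noise in the population *average* is $\gg\sqrt{\log N}/N$.
3. **Consequences for mean-field diffusion (C1, C3).** We obtain a per-agent gap $\tilde O(H^2/N)$ for unblurred log-Lipschitz models (Corollary 4.6). For blurred models we justify a mean-field score given the flow (Corollary 4.7), and give a log-concave coarse stage when the only coupling is a concave welfare (Theorem 4.8).
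4. **Lower bounds.** The joint KL bound is optimal up to a logarithm for one-pass price samplers, and the noise level for log-concavity has optimal order (Section 5).

## 2 Problem Setup

**Mean-field MDP.** There are $N$ agents with standard Borel state and action spaces and given initial states $s_0^i$. At step $h\in\{0,\dots,H-1\}$,

$$
a_h^i\sim\pi_\beta(\cdot\mid s_h^i,y_{<h}),\qquad
y_h=\frac1N\Big(\sum_{i=1}^N\phi_h(s_h^i,a_h^i)+\sigma G_h\Big),\qquad
s_{h+1}^i\sim P_h(\cdot\mid s_h^i,a_h^i,y_h).
$$

Here $\pi_\beta$ is the behavior policy, $\phi_h$ is an $\mathbb R^k$-valued signal, and the $G_h$ are independent standard Gaussians. Individual draws are conditionally independent. If each signal carries its own noise of variance $\sigma_0^2$, then $\sigma^2=N\sigma_0^2$. For finite state spaces, scaled one-hot signals make $y_h$ a blurred empirical state distribution.

A trajectory $\tau$ has return $R(\tau;y)=\sum_h r_h(s_h,a_h,y_h)$ and signal path $x(\tau)=(\phi_h(s_h,a_h))_{h<H}\in\mathbb R^{kH}$. We call $y=(y_h)_{h<H}$ the *flow*.

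**Value-weighted Plans.** Let $\nu_\beta$ be the law of $(\tau^1,\dots,\tau^N,y)$. Fix a temperature $\alpha>0$ and a population welfare $W:\mathbb R^{kH}\to[-\infty,\infty)$, where $-\infty$ encodes a hard constraint. Define

$$
\mathcal H_V^N(\nu)=\frac1N\Big(\mathrm{KL}(\nu\|\nu_\beta)-\mathbb E_\nu\Big[\frac1\alpha\sum_iR(\tau^i;y)+W(y)\Big]\Big).
$$

This is the objective of Li et al. (2026), with the coupled episode law as reference and an optional term $W$. Its minimizer is $\nu^*\propto e^{\sum_iR(\tau^i;y)/\alpha+W(y)}\nu_\beta$, and

$$
\mathcal H_V^N(\nu)-\mathcal H_V^N(\nu^*)=\mathrm{KL}(\nu\|\nu^*)/N. \tag{1}
$$

**Single-agent Planners.** Let $p_i(d\tau\mid y)$ be agent $i$'s trajectory law when $y$ is a fixed external input. For a *price* $\theta\in\mathbb R^{kH}$, set

$$
q_i^{y,\theta}(d\tau)=\exp\big(R(\tau;y)/\alpha+\langle\theta,x(\tau)\rangle-\psi_i(y,\theta)\big)\,p_i(d\tau\mid y),
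$$

where $\psi_i$ normalizes. We assume access to samples from these laws, and to $\psi_i$ and its first two derivatives in $\theta$.

## 3 Mean-Field Pricing

### 3.1 Conditioning on the Flow

Multiplying the conditional laws that define an episode gives

$$
\nu^*(d\tau^{1:N},dy)\propto e^{W(y)+\sum_i\psi_i(y,0)}\exp\Big(-\frac{|Ny-\sum_ix(\tau^i)|^2}{2\sigma^2}\Big)\prod_iq_i^{y,0}(d\tau^i)\,dy. \tag{2}
$$

Given $y$, the agents interact through a single Gaussian factor, however unstable the dynamics are.

### 3.2 Coarse-to-Fine Planning

**Coarse stage.** Define

$$
F(y)=\min_\theta\Big\{\sum_i\psi_i(y,\theta)+\frac{\sigma^2}2|\theta|^2-N\langle\theta,y\rangle\Big\},
$$

with minimizer $\theta(y)$. Draw $y$ from

$$
\hat f(y)\propto e^{W(y)+F(y)}\det\Big(\sigma^2I+\sum_i\nabla_\theta^2\psi_i(y,\theta(y))\Big)^{-1/2}. \tag{3}
$$

**Fine stage.** Order the agents uniformly at random and fix a batch size $M$. While the set $\mathcal R$ of undrawn agents is nonempty, solve

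$$
\sigma^2\theta+\sum_{i\in\mathcal R}\nabla_\theta\psi_i(y,\theta)=Ny-\sum_{j\notin\mathcal R}x(\tau^j). \tag{4}
$$

Then draw the next $\min(M,|\mathcal R|)$ agents independently from $q_i^{y,\theta}$. Let $\hat\nu$ be the resulting law of $(\tau^{1:N},y)$.

### 3.3 Inference

Equation (4) is the optimality condition of a strongly convex problem. In a tabular model, all single-agent quantities come from dynamic programming. If $x(\tau)$ is linear in $\tau$, the noised score of $q_i^{y,\theta}$ is an explicit shift of that of $q_i^{y,0}$ (Moitra et al., 2026). An exact flow-conditioned diffusion model therefore serves every price without retraining.

## 4 Theoretical Analysis

**Standing assumptions.** Throughout, $C,c>0$ denote universal constants, and $C_0$ is a fixed, sufficiently large universal constant.

- **(A1)** All model components are measurable. Each $\phi_h$ has range of diameter at most one, and rewards are bounded. The welfare $W$ is bounded above and finite on a set of positive volume.
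- **(A2)** $\sigma^2\ge C_0H\log 2N$.

Proofs are in Appendix C.

**Blurred Sums.** Our first three results concern general independent vectors $X_i\sim p_i$ in $\mathbb R^d$, $i\le n$, with supports of diameter at most $\Delta$. All three assume

$$
\eta:=\Delta^2/\sigma^2\le 1/(C_0\log 2n). \tag{5}
$$

Let $S=\sum_iX_i$ and let $\rho$ be the density of $S+\sigma G$, where $G$ is an independent standard Gaussian.

**Theorem 4.1 (Log-concavity).** *Under (5), for every $z\in\mathbb R^d$,*

$$
(\sigma^2+n\Delta^2/2)^{-1}I\ \preceq\ -\nabla^2\log\rho(z)\ \preceq\ \sigma^{-2}I.
$$

An argument using only the diameter of $S$ needs noise variance of order $n^2\Delta^2$. Independence reduces this to $\Delta^2\log n$.

Let $\mu$ be the law of $(X_i)$ given $S+\sigma G=z$, with marginals $\mu_i$. Write $p_i^\theta\propto e^{\langle\theta,x\rangle}p_i$ and

$$
\Lambda(\theta)=\frac{\sigma^2}2|\theta|^2+\sum_i\log\mathbb Ee^{\langle\theta,X_i\rangle}.
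$$

Let $\Lambda^*$ be its Legendre transform, and let $\theta_z$ solve $\nabla\Lambda(\theta_z)=z$. Put $J(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$.

**Theorem 4.2 (Common Price).** *Under (5), for all $z$ and $\theta$, with $\bar\theta=-\nabla\log\rho(z)$,*

$$
\sum_{i=1}^nJ(\mu_i,p_i^\theta)+\sigma^2|\bar\theta-\theta|^2\le8\eta\min(d,n\eta)+\frac{|z-\nabla\Lambda(\theta)|^2}{\sigma^2}.
$$

**Theorem 4.3 (Uniform Saddlepoint Formula).** *Under (5), for every $z$,*

$$
\Big|\log\rho(z)+\Lambda^*(z)+\tfrac12\log\det\big(2\pi\nabla^2\Lambda(\theta_z)\big)\Big|\le C\eta\,d\log(1+n\eta/d).
$$

Uniformity in $z$ matters because the reward can select flows that are exponentially rare under the behavior policy.

**Hierarchical Planning Error Decomposition.** Theorem 4.3 controls the coarse stage and Theorem 4.2 controls the fine stage.

**Theorem 4.4 (Joint Planning Guarantee).** *Under A1–A2, for every $\alpha>0$ and $1\le M\le N$,*

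$$
\mathrm{KL}(\hat\nu\|\nu^*)\le\underbrace{C\,\frac{kH^2}{\sigma^2}\log\Big(1+\frac N{k\sigma^2}\Big)}_{(a)}+\underbrace{\frac{(M-1)H(1+\log N)}{2\sigma^2}}_{(b)}. \tag{6}
$$

Term (a) is the cost of replacing the interaction by a price. Term (b) is the cost of holding that price fixed within a batch. Neither depends on the temperature, the size of the rewards, or the sensitivity of the dynamics. The left side is the divergence of the entire population, without division by $N$.

**Corollary 4.5 (Scalability).** *Assume A1–A2.*

1. *If $\sigma^2=N\sigma_0^2$ and $M=1$, then $\mathrm{KL}(\hat\nu\|\nu^*)\le CH^2/(\sigma_0^4N)$ for every $k$. The objective gap is at most $CH^2/(\sigma_0^4N^2)$. Taking $M=\lceil N/K\rceil$, so that at most $K$ prices are used, adds at most $H(1+\log N)/(2\sigma_0^2K)$ to the KL bound.*
2. *If $\varepsilon\in(0,1]$, $M\le kH$ and $\sigma^2\ge C\varepsilon^{-2}kH^2\log 2N$, then $\mathrm{TV}(\hat\nu,\nu^*)\le\varepsilon$.*

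**Unblurred Models.** Now let $\sigma=0$ and $W=0$, and write $\nu^*_0$ for the optimal law of the trajectories. Suppose that $P_h$ and $\pi_\beta$ have positive densities with respect to kernels independent of $y$. Let $g_i(\tau;y)$ be the product of these densities along $\tau$, times $e^{R(\tau;y)/\alpha}$. Call the model *$L$-log-Lipschitz* if, for all $i,\tau,y,y'$,

$$
|\log g_i(\tau;y)-\log g_i(\tau;y')|\le L\sum_h|y_h-y_h'|.
$$

**Corollary 4.6 (No Blur).** *For such a model satisfying A1, run the sampler with $M=1$ and artificial variance $\sigma^2=C_0H\log 2N$, and discard $y$. In the objective of the unblurred model,*

$$
\mathcal H_V^N(\hat\nu)-\mathcal H_V^N(\nu_0^*)\le C\,\frac{kH+L^2H^2\log 2N}{N}.
$$

No bound on $LH$ is required.

**Mean-field Scores.** One price also describes the joint diffusion score.

**Corollary 4.7 (Score Structure).** *Assume A1–A2 and that trajectories lie in a Euclidean set of diameter $B$. Fix $y$ and $t>0$. Let $\mathbf s^*$ and $\mathbf s_i^\theta$ be the scores of $\nu^*(\cdot\mid y)$ and $q_i^{y,\theta}$ after adding Gaussian noise of variance $t$. For every input $u=(u^1,\dots,u^N)$,*

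$$
\sum_i|\mathbf s^*_i(u)-\mathbf s_i^\theta(u^i)|^2\le\frac{2B^2H^2}{t^2\sigma^2}\min\Big(k,\frac N{\sigma^2}\Big),
$$

*where $\theta$ solves $\sigma^2\theta+\sum_i\mathbb E_{q_i^{y,\theta}}[x(\tau)\mid u^i]=Ny$.*

**Concave Welfare.** In general, (3) retains the difficulty of nonconvex mean-field control. The following case, which includes convex population constraints, reduces to log-concave sampling.

**Theorem 4.8 (Log-concave Coarse Stage).** *Assume A1–A2. Suppose that $P_h,\pi_\beta,r_h$ do not depend on $y$ and that $W$ is concave. Both the flow marginal of $\nu^*$ and the density proportional to $e^{W+F}$ are $N^2/(\sigma^2+NH/2)$-strongly log-concave. Bound (6) still holds when the determinant is omitted from (3).*

## 5 Tightness

A *one-pass price sampler* draws every agent once from some $q_i^{y,\theta}$. It may choose the next agent and the pair $(y,\theta)$ by any randomized rule based on earlier draws.

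**Theorem 5.1 (One-pass Lower Bound).** *Let $H$ be a power of two and let A2 hold. There is an instance satisfying the assumptions of Theorem 4.8 on which every one-pass price sampler has*

$$
\mathrm{KL}(\hat\nu\|\nu^*)\ge c\,\frac{H^2}{\sigma^2}\min\Big(k,\frac N{\sigma^2}\Big).
$$

This matches term (a) up to constants when $N\le k\sigma^2$, and up to its logarithm otherwise. In particular, $H^2/N$ is the optimal order for these samplers when $\sigma^2=N$.

**Proposition 5.2 (Logarithmic Blur Is Necessary for Log-concavity).** *For large odd $n$ and $0<\sigma^2\le(\log n)/40$, the density of $\mathrm{Binomial}(n,\frac12)+\sigma G$ is not log-concave.*

**Proposition 5.3 (Independent Planning).** *There is an unblurred model with $H=k=L=1$ in which, for large $N$, every product law has objective gap at least $c/\sqrt N$.*

## 6 Conclusion

Under a logarithmic blur, the value-weighted plan of an interacting population is approximated by one flow and one priced draw per agent. Conditioning on the flow avoids error propagation through time. Log-concavity of blurred sums then controls the dependence among agents without regularity of their individual laws.

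**Limitations.** (i) We assume exact single-agent planners and do not analyze learning them from data. (ii) The guarantees concern the law of the plan. They are not regret bounds for receding-horizon execution, since reward tilting also favors lucky transitions. (iii) We give no efficient sampler for (3) in general. (iv) Without blur we bound the per-agent objective, but do not obtain vanishing joint total variation.

**Future Work.** Quadratic prices fall outside Theorem 5.1 and may reduce the factor $H^2$.

## Appendix A. Related Work

**Diffusion Steering.** Moitra et al. (2026) show that linear tilts are tractable from exact scores, while rank-one concave quadratic tilts are NP-hard. Our fine stage uses only linear tilts. Howard and Nüsken (2026) derive Feynman–Kac corrections for distributional rewards in a mean-field framework. Our target is the joint law of a finite population.

**Conditioned Sums.** Diaconis and Freedman (1988) approximate a small fraction of conditioned summands by independent tilted variables. Updating the tilt after each draw is an established idea in rare-event simulation (Dupuis and Wang, 2004; Blanchet et al., 2009). The closest antecedent of our fine stage is Broniatowski and Caron (2014), who prove asymptotic approximations for long runs of a conditioned i.i.d. walk under density assumptions. The saddlepoint formula goes back to Daniels (1954), and Katsevich (2025) treats growing dimension for i.i.d. summands under regularity conditions. In exchange for boundedness and blur, our bounds allow arbitrary non-identical laws, every dimension and every conditioning point.

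**Repulsive Interactions.** The law $\mu$ is a product measure with a concave quadratic tilt. Mikulincer and Sohn (2025) obtain sharp covariance estimates for binary variables with a rank-one tilt and polynomially small $\eta$. Lemma C.2 gives an upper bound for arbitrary bounded variables, any rank and $\eta\le c/\log 2n$. Guo et al. (2026) connect Ising models with vector balancing and give a spectral gap criterion through the entrywise hyperbolic tangent of the interaction. Wang (2024) and Chewi et al. (2024) prove uniform log-Sobolev inequalities for convex mean-field energies, under single-particle regularity that we do not assume.

**Proof Techniques.** We use duplicated variables (Ginibre, 1970), the Gaussian shift from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991), complex translation (McBryan and Spencer, 1977), and Maurey's (1991) derivation of concentration from Prékopa–Leindler.

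## Appendix B. Background and Notation

The **Prékopa–Leindler inequality** states that if nonnegative measurable functions satisfy $f(x)g(x')\le h((x+x')/2)^2$ for all $x,x'$, then $\int f\int g\le(\int h)^2$.

For blurred sums we rescale to $\Delta=1$, so that $\sigma^2=1/\eta$ and $\eta\le1/4$. Put $D=\min(d,n\eta)$, and note that $D\le2d\log(1+n\eta/d)$. A law with support of diameter at most one has covariance at most $I/4$, with trace at most $1/2$.

For probability measures $p,p'$ and a function $0\le b\le\eta\le1/4$,

$$
\mathbb E_{p'}b-\mathbb E_pb\le\tfrac12\min\{\mathrm{KL}(p\|p'),\mathrm{KL}(p'\|p)\}+4\eta\,\mathbb E_pb. \tag{7}
$$

Indeed, with $f=\sqrt{p'}-\sqrt p$, the left side equals $\int f^2b+2\int f\sqrt p\,b$. This is at most $\frac12\int f^2+4\mathbb E_pb^2$, and $\int f^2$ is at most either KL divergence.

## Appendix C. Proofs

### C.1 Proof of Theorem 4.1: Log-concavity

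We first treat random signs, then reduce general summands to that case.

**Lemma C.1.** *Let $u_1,\dots,u_n\in\mathbb R^d$ satisfy $|u_i|^2\le\eta\le1/(C_0\log 2n)$. Let $\epsilon\in\{\pm1\}^n$ have law proportional to $e^{-|V|^2/2}$, where $V=\sum_i\epsilon_iu_i$. With $q=1+C\eta\le2$, for all $a\in\mathbb R^n$ and $b\in\mathbb R^d$,*

$$
\mathbb E\big(\langle a,\epsilon\rangle+\langle b,V\rangle\big)^2\le q|a|^2+|b|^2.
$$

*Proof.* Let $\gamma$ be standard Gaussian measure and $t_i=\langle u_i,\xi\rangle$. For $T\subseteq[n]$, put $w_T(\xi)=\prod_{i\in T}\cos t_i$, and write $w=w_{[n]}$. The Fourier representation of the sign model uses the signed measure $w\,d\gamma$. We show that nearly all of its absolute mass lies in

$$
\mathcal B=\{\xi:\ |t_i|\le1/2\text{ for all }i\},
$$

where $w$ is positive.

**Step 1: Comparing cells.** The set $\{w_T\ne0\}$ splits into convex cells, specified by the interval between consecutive zeros of cosine that contains each $t_i$, $i\in T$. Let $O$ be the cell containing zero and $Z_T=\int_Ow_T\,d\gamma$. For a cell $E$ and a vector $v$, set

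$$
f=\mathbf 1_E|w_T|e^{\langle v,\xi\rangle-|\xi|^2/2},\qquad f_0=\mathbf 1_Ow_Te^{-|\xi|^2/2}.
$$

If $\xi,\xi'\in E$, then $(\xi-\xi')/2\in O$ and corresponding cosines have the same sign. The inequality $\cos(r+r')\cos(r-r')\le\cos^2r\cos^2r'$ gives

$$
f(\xi)f(\xi')\le f\big(\tfrac{\xi+\xi'}2\big)^2f_0\big(\tfrac{\xi-\xi'}2\big)^2.
$$

Prékopa–Leindler, applied to $f$ and its reflection, yields $\int f\le(\sup f)\int f_0$. Since $\langle v,\xi\rangle\le|v|^2+|\xi|^2/4$,

$$
\int_E|w_T|e^{\langle v,\xi\rangle}d\gamma\le e^{|v|^2}Z_T\sup_E\big(|w_T|e^{-|\xi|^2/4}\big). \tag{8}
$$

**Step 2: Summing over cells.** Let $\gamma_2=\mathcal N(0,2I)$. A union bound gives $\gamma_2(\mathcal B)\ge1-2ne^{-1/(16\eta)}\ge1/2$. By symmetry of $\mathcal B$ and Jensen's inequality, $\gamma_2(\xi+\mathcal B)\ge\frac12e^{-|\xi|^2/4}$. Choose any point $\xi_E$ in each cell. Then

$$
\sum_E|w_T(\xi_E)|e^{-|\xi_E|^2/4}\le2\int\sum_E|w_T(\xi_E)|\,\mathbf 1\{\zeta-\xi_E\in\mathcal B\}\,\gamma_2(d\zeta).
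$$

Distinct cells have distinct lists of intervals, so the inner sum is at most

$$
\prod_{i\in T}\ \sum_{j\in\mathbb Z}\sup\big\{|\cos t|:\ |t-j\pi|<\pi/2,\ |t-\langle u_i,\zeta\rangle|\le1/2\big\},
$$

with empty suprema equal to zero. Each factor is at most one. Indeed, a window of length one contains at most one zero of cosine. If it contains none, there is only one term. If it contains one, the two terms are bounded by the distances from that zero to the endpoints, which sum to one.

Summing (8) therefore gives

$$
\int|w_T|e^{\langle v,\xi\rangle}d\gamma\le2e^{|v|^2}Z_T\qquad\text{for all }v. \tag{9}
$$

**Step 3: Tails.** Put $Z=\int_{\mathcal B}w\,d\gamma$ and $\kappa=4ne^{-1/(16\eta)}$. For large $C_0$, we have $n^2\sqrt\kappa\le\eta$. By (9), Markov's inequality and a union bound, $\int_{\mathcal B^c}|w_T|d\gamma\le\kappa Z_T$.

Suppose that $T$ omits at most two indices. Then $Z_T\le Z/\cos^2(1/2)+\kappa Z_T$, so $Z_T\le2Z$. By (9),

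$$
\int|w_T|\,|\langle b,\xi\rangle|^jd\gamma\le C|b|^jZ\qquad(0\le j\le4). \tag{10}
$$

Cauchy–Schwarz then gives

$$
\int_{\mathcal B^c}|w_T|\,|\langle b,\xi\rangle|^jd\gamma\le C\sqrt\kappa\,|b|^jZ\qquad(0\le j\le2). \tag{11}
$$

**Step 4: The second moment.** Define

$$
\mathcal Z(r)=2^{-n}\sum_\epsilon e^{r\langle a,\epsilon\rangle-|V-rb|^2/2}=\int e^{-\mathrm ir\langle b,\xi\rangle}\prod_i\cosh(ra_i+\mathrm it_i)\,d\gamma.
$$

Then $\mathcal Z''(0)/\mathcal Z(0)=\mathbb E(\langle a,\epsilon\rangle+\langle b,V\rangle)^2-|b|^2$ and $\mathcal Z(0)\ge(1-2\kappa)Z$. On $\mathcal B$, the second derivative of the integrand at zero is

$$
w\Big[\sum_ia_i^2\sec^2t_i-\Big(\sum_ia_i\tan t_i-\langle b,\xi\rangle\Big)^2\Big]\le w\sum_ia_i^2(1+2t_i^2).
$$

By (10), its integral is at most $(1+C\eta)|a|^2Z$.

Outside $\mathcal B$, expand by the product rule. Each term retains all but at most two cosines, so (11) bounds the total by $C\sqrt\kappa(\|a\|_1+|b|)^2Z$. Hence, for a universal $C'$,

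$$
\mathbb E(\langle a,\epsilon\rangle+\langle b,V\rangle)^2\le(1+C'\eta)|a|^2+(1+C'\eta/n)|b|^2.
$$

Take $q=1+2C'\eta\le2$. The left side depends only on the numbers $a_i+\langle b,u_i\rangle$. We may therefore assume that $(a,b)$ minimizes $q|a|^2+|b|^2$ with these numbers fixed. Then $b=q\sum_ia_iu_i$, so $|b|^2\le4n\eta|a|^2\le n|a|^2$. This absorbs the excess coefficient of $|b|^2$. ∎

**Lemma C.2.** *Under (5), for bounded measurable $g_i$ and every $v$,*

$$
\mathrm{Var}_\mu\Big(\sum_ig_i(X_i)+\langle v,S\rangle\Big)\le q\sum_i\mathrm{Var}_\mu\, g_i(X_i)+|v|^2/\eta.
$$

*In particular, $\eta\operatorname{tr}\mathrm{Cov}_\mu(S)\le D$.*

*Proof.* Two independent copies $X,X'\sim\mu$ have density proportional to

$$
e^{-\eta|2z-S-S'|^2/4}\,e^{-\eta|S-S'|^2/4}
$$

with respect to $(\bigotimes_ip_i)^{\otimes2}$. Swapping $X_i$ and $X_i'$ preserves this reference measure and the first factor. Condition on the unordered pairs $\{X_i,X_i'\}=\{x_i,x_i'\}$, orienting ties at random. Their orientations have the law in Lemma C.1 with $u_i=\sqrt{\eta/2}\,(x_i-x_i')$.

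Apply that lemma with $a_i=g_i(x_i)-g_i(x_i')$ and $b=\sqrt{2/\eta}\,v$. Averaging and dividing by two proves the inequality. Taking $g_i=0$ gives $\mathrm{Cov}_\mu(S)\preceq I/\eta$. Taking $v=0$ and linear $g_i$ gives $\operatorname{tr}\mathrm{Cov}_\mu(S)\le n$. ∎

To prove the theorem, differentiate the Gaussian convolution:

$$
-\nabla^2\log\rho(z)=\eta I-\eta^2\mathrm{Cov}_\mu(S).
$$

The upper bound follows. For a unit vector $e$, apply Lemma C.2 with $g_i(x)=\lambda\langle e,x\rangle$ and $v=(1-\lambda)e$. This gives

$$
\mathrm{Var}_\mu\langle e,S\rangle\le\min_\lambda\Big\{\frac{n\lambda^2}2+\frac{(1-\lambda)^2}\eta\Big\}=\frac{n/2}{1+n\eta/2},
$$

which proves the lower bound. ∎

### C.2 Proof of Theorem 4.2: Common Price

**Step 1: Each marginal is nearly a linear tilt.** Let $\rho_{-i}$ be the blurred density without $X_i$, and put $U_i(x)=-\log\rho_{-i}(z-x)$. Then $\mu_i\propto e^{-U_i}p_i$. Theorem 4.1 gives $0\preceq\nabla^2U_i\preceq\eta I$, which is also clear when no summands remain. Differentiation gives

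$$
\nabla U_i(x)=\eta\big(\mathbb E_\mu[S\mid X_i=x]-z\big),\qquad\bar\theta=\eta(z-\mathbb E_\mu S). \tag{12}
$$

Define

$$
b_i(x)=\mathbb E_{x'\sim\mu_i}\big[U_i(x)-U_i(x')-\langle\nabla U_i(x'),x-x'\rangle\big].
$$

On the support of $p_i$, we have $0\le b_i\le\eta/2$. By (12), $\mathbb E_{\mu_i}\nabla U_i=-\bar\theta$, so $\mu_i\propto e^{\langle\bar\theta,x\rangle-b_i(x)}p_i$.

**Step 2: Summing the nonlinear parts.** Again by (12),

$$
\mathbb E_{\mu_i}b_i=\mathbb E_\mu\langle\nabla U_i(X_i),X_i-\mathbb E_\mu X_i\rangle=\eta\operatorname{tr}\mathrm{Cov}_\mu(S,X_i).
$$

Lemma C.2 now gives $\sum_i\mathbb E_{\mu_i}b_i\le D$.

**Step 3: Comparing prices.** Put $\delta=\bar\theta-\theta$ and $e=z-\nabla\Lambda(\theta)$. By (12), $\sum_i(\mathbb E_{\mu_i}x-\mathbb E_{p_i^\theta}x)=e-\delta/\eta$. Write $\mathcal J=\sum_iJ(\mu_i,p_i^\theta)$. Step 1, inequality (7) and Step 2 give

$$
\mathcal J=\langle\delta,e\rangle-\frac{|\delta|^2}\eta+\sum_i\big(\mathbb E_{p_i^\theta}b_i-\mathbb E_{\mu_i}b_i\big)\le\frac{\eta|e|^2}2-\frac{|\delta|^2}{2\eta}+\frac{\mathcal J}2+4\eta D.
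$$

Rearranging proves the theorem. ∎

### C.3 Proof of Theorem 4.3: Uniform Saddlepoint Formula

**Step 1: Centering.** Let $Y_i$ be independent centered versions of the laws $p_i^{\theta_z}$, so $|Y_i|\le1$. Put $Y=\sum_iY_i$, $A=\mathrm{Cov}(Y)$ and $Z(\lambda)=\mathbb Ee^{-\lambda|Y|^2/2}$. Exponential tilting gives

$$
\rho(z)=e^{-\Lambda^*(z)}(\eta/2\pi)^{d/2}Z(\eta),\qquad\nabla^2\Lambda(\theta_z)=I/\eta+A.
$$

Let $\ell=\log\det(I+\eta A)$. Concavity of the logarithm gives $\ell\le d\log(1+n\eta/d)$. It suffices to prove

$$
(1-\eta)\ell\le-2\log Z(\eta)\le\ell+C\eta D. \tag{13}
$$

**Step 2: The right inequality.** For $0<\lambda\le\eta$, let $\mathbb E_\lambda$ denote expectation after tilting by $e^{-\lambda|Y|^2/2}$. Apply Theorem 4.2 with noise variance $1/\lambda$ and $z=\theta=0$. Writing $\mathcal J$ for the sum of the marginal divergences,

$$
\mathcal J+\lambda|\mathbb E_\lambda Y|^2\le8\lambda D.
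$$

Let $K=(I+\lambda A)^{-1}$, so that $\lambda\operatorname{tr}(K^2A)\le D$. Inequality (7), with $b(x)=\lambda|Kx|^2$ and $\lambda$ in place of $\eta$, gives

$$
\sum_i\mathbb E_\lambda|KY_i|^2\le(1+4\lambda)\operatorname{tr}(K^2A)+\frac{\mathcal J}{2\lambda}\le\operatorname{tr}(K^2A)+8D.
$$

Split $Y=\sum_iKY_i+(I-K)Y$ and apply Lemma C.2 to each coordinate. Since $I-K=\lambda KA$,

$$
\operatorname{tr}\mathrm{Cov}_\lambda(Y)\le(1+C\lambda)\big(\operatorname{tr}(K^2A)+8D\big)+\lambda\operatorname{tr}(K^2A^2)\le\operatorname{tr}(KA)+CD.
$$

Thus $-2(\log Z)'(\lambda)=\mathbb E_\lambda|Y|^2\le\operatorname{tr}(KA)+CD$. Integrate over $(0,\eta]$.

**Step 3: The left inequality.** Let $\tilde Y_i$ be the difference of two independent copies of $Y_i$. Then $|\tilde Y_i|\le1$ and $\sum_i\mathbb E\tilde Y_i\tilde Y_i^\top=2A$. Set

$$
\Psi(\xi)=\tfrac12\sum_i\mathbb E\big(1-\cos\langle\xi,\tilde Y_i\rangle\big).
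$$

Every characteristic function satisfies $|\varphi|\le e^{-(1-|\varphi|^2)/2}$. For $\xi\sim\mathcal N(0,\eta I)$, it follows that

$$
Z(\eta)=\mathbb Ee^{\mathrm i\langle\xi,Y\rangle}\le\mathbb Ee^{-\Psi(\xi)}.
$$

For $t\in[0,1]$, let $\omega_t$ have density proportional to $e^{-|\xi|^2/(2\eta)-t\Psi(\xi)}$, and put $K_t=(I/\eta+tA)^{-1}$. Fix $|u|\le1$ and set $a=K_tu$, so $|a|\le\eta$. Since $\operatorname{Re}\cos(r+\mathrm ir')\le\cos r+\cosh r'-1$,

$$
-\operatorname{Re}\Psi(\xi+\mathrm ia)\le-\Psi(\xi)+\tfrac12(1+\eta^2)\,a^\top Aa.
$$

Translate $\xi$ by $\mathrm ia$ in the integral for $\mathbb E_{\omega_t}e^{\mathrm i\langle\xi,u\rangle}$. This is valid because the integrand is entire and has Gaussian decay on horizontal strips. Taking absolute values gives

$$
\mathbb E_{\omega_t}\cos\langle\xi,u\rangle\le\exp\Big(-\langle a,u\rangle+\tfrac{1+\eta^2}2a^\top K_t^{-1}a\Big)=\exp\Big(-\tfrac{1-\eta^2}2u^\top K_tu\Big).
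$$

As $u^\top K_tu\le\eta$, the last expression is at most $1-\frac{1-\eta}2u^\top K_tu$. Substitute $u=\tilde Y_i$, average and sum to obtain

$$
-\frac d{dt}\log\mathbb Ee^{-t\Psi(\xi)}=\mathbb E_{\omega_t}\Psi\ge\frac{1-\eta}2\operatorname{tr}(K_tA).
$$

Since $\int_0^1\operatorname{tr}(K_tA)\,dt=\ell$, this proves (13). ∎

### C.4 Proof of Theorem 4.4: Joint Planning Guarantee

Signal paths have diameter at most $\sqrt H$. We therefore take $d=kH$ and $\eta=H/\sigma^2$. By A2, condition (5) holds for every nonempty subset of agents. Put

$$
d_*=d\log(1+N\eta/d)=kH\log\big(1+N/(k\sigma^2)\big).
$$

**Step 1: The flow.** Fix $y$, and let $\rho_y,\Lambda_y$ correspond to the signal laws under $q_i^{y,0}$. By (2), the true flow density is proportional to $e^{W(y)+\sum_i\psi_i(y,0)}\rho_y(Ny)$. Also,

$$
F(y)=\sum_i\psi_i(y,0)-\Lambda_y^*(Ny).
$$

Theorem 4.3 is uniform over both the summand laws and the evaluation point. So, up to a constant factor, the true density and (3) have ratio within $e^{\pm C\eta d_*}$ wherever $W$ is finite. In particular, (3) is normalizable, and the flow contributes at most $2C\eta d_*$ to the KL divergence.

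**Step 2: One draw.** Condition on $y$. Add the sampling order to $\hat\nu$ and an independent uniform order to $\nu^*$. This can only increase the divergence. Reveal the agents one at a time, including within batches. Under both laws, the next index is uniform among the $n$ remaining agents.

By (2), the conditional target for their signals is the law $\mu$ with $z=Ny-\sum_{j\text{ revealed}}x(\tau^j)$. All relevant likelihood ratios depend on a trajectory only through its signal. Theorem 4.2 therefore bounds the conditional divergence of the next draw, averaged over its index, by

$$
\frac1n\Big(8\eta\min(d,n\eta)+\frac{|e|^2}{\sigma^2}\Big),
$$

where $e=z-\nabla\Lambda(\theta)$ is the residual of the current price.

By (4), $-e$ is the sum of $x(\tau^j)-\nabla_\theta\psi_j(y,\theta)$ over the agents already revealed in this batch. Under $\hat\nu$, these are at most $M-1$ martingale differences, each with second moment at most $H/2$. Hence $\mathbb E|e|^2\le(M-1)H/2$.

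**Step 3: Assembly.** We have

$$
\sum_{n=1}^N\frac{\min(d,n\eta)}n\le\sum_{n=1}^N\frac{2d\eta}{d+n\eta}\le2d_*.
$$

By the chain rule, the fine stage contributes at most $16\eta d_*+\frac12(M-1)\eta(1+\log N)$. Adding Step 1 proves (6). ∎

### C.5 Proofs of Corollaries 4.5–4.7

**Corollary 4.5.** Part 1 follows from (1), (6) and $\log(1+r)\le r$. Part 2 follows from $k\sigma^2\ge1$ and Pinsker's inequality. ∎

**Corollary 4.6.** Let $\bar x=N^{-1}\sum_ix(\tau^i)$. The ratio of the unnormalized trajectory densities of the blurred and unblurred targets is

$$
\mathbb E_G\prod_i\frac{g_i(\tau^i;\bar x+\sigma G/N)}{g_i(\tau^i;\bar x)}.
$$

The logarithm of the product has absolute value at most $L\sigma\sum_h|G_h|$. By Jensen's inequality, the ratio is at least $e^{-HL\sigma\sqrt k}$. By Gaussian concentration, it is at most $e^{HL\sigma\sqrt k+HL^2\sigma^2/2}$. After normalization, the trajectory marginals satisfy

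$$
\log(d\nu^*/d\nu_0^*)\le2HL\sigma\sqrt k+HL^2\sigma^2/2\le kH+2HL^2\sigma^2.
$$

For the chosen $\sigma$, Theorem 4.4 gives $\mathrm{KL}(\hat\nu\|\nu^*)\le CkH$. Add the two bounds and use (1). ∎

**Corollary 4.7.** Conditioning on $u$ multiplies each single-agent law in (2) by its own Gaussian likelihood. Theorem 4.2 applies to these posterior laws, and the stated price has zero residual. Each score equals the posterior mean minus the input, divided by $t$. The two posterior means for agent $i$ differ by at most $B$ times the total variation distance between the posteriors. Since $4\,\mathrm{TV}^2\le J$, the total squared error is at most $2B^2\eta\min(d,N\eta)/t^2$. ∎

### C.6 Proof of Theorem 4.8: Log-concave Coarse Stage

Use the variable $z=Ny$, and regard $W$ as a function of $z$. The two densities are proportional to $e^W\rho$ and $e^{W-\Lambda^*}$. Strong log-concavity follows from Theorem 4.1 and $\nabla^2\Lambda\preceq(\sigma^2+N\Delta^2/4)I$, with $\Delta^2=H$.

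Rescale to $\Delta=1$. Write $A_z=\sum_i\mathrm{Cov}(p_i^{\theta_z})$ and $\Phi(z)=\frac12\log\det(I+\eta A_z)$. We show that $\Phi$ is nearly constant under $f_0\propto e^{W-\Lambda^*}$.

**Step 1: Stability of the determinant.** Let $m_i$ be the mean of $p_i^{\theta_z}$, and put

$$
b_i(x)=\tfrac\eta2(x-m_i)^\top(I+\eta A_z)^{-1}(x-m_i).
$$

Then $0\le b_i\le\eta/2$ on the support, and $\sum_i\mathbb E_{p_i^{\theta_z}}b_i\le D/2$. Concavity of $\log\det$ gives

$$
\Phi(z')-\Phi(z)\le\sum_i\big(\mathbb E_{p_i^{\theta_{z'}}}b_i-\mathbb E_{p_i^{\theta_z}}b_i\big).
$$

The Bregman divergence of $\Lambda^*$ is

$$
\mathcal D(z,z')=\Lambda^*(z)-\Lambda^*(z')-\langle\theta_{z'},z-z'\rangle=\frac{|\theta_z-\theta_{z'}|^2}{2\eta}+\sum_i\mathrm{KL}(p_i^{\theta_z}\|p_i^{\theta_{z'}}).
$$

Applying (7), and then exchanging $z$ and $z'$, yields $|\Phi(z)-\Phi(z')|\le\mathcal D(z,z')+2\eta D$.

**Step 2: Concentration.** Compare both $z$ and $z'$ with their midpoint $m$. The linear terms cancel, leaving

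$$
\Phi(z')-\Phi(z)\le\Lambda^*(z)+\Lambda^*(z')-2\Lambda^*(m)+4\eta D.
$$

Since $W$ is concave, Prékopa–Leindler gives $\mathbb E_{f_0}e^{-\Phi}\,\mathbb E_{f_0}e^\Phi\le e^{4\eta D}$. Density (3) is proportional to $e^{-\Phi}f_0$, so Jensen's inequality gives

$$
\mathrm{KL}(f_0\|\hat f)=\mathbb E_{f_0}\Phi+\log\mathbb E_{f_0}e^{-\Phi}\le4\eta D.
$$

By Step 1 of C.4, the log ratio of $\hat f$ to the true flow density is uniformly at most $C\eta d_*$. Thus $f_0$ also contributes at most $C\eta d_*$. The fine-stage bound holds for every $y$ and is unchanged. ∎

### C.7 Proofs for Section 5

**Theorem 5.1.**

**Step 1: The instance.** Let $\eta=H/\sigma^2$, and let $\mathsf H$ be an $H\times H$ Hadamard matrix. Make $n=\min(N,kH\lfloor1/\eta\rfloor)$ agents active. Through their initial states, assign them types $(l,j)\in[k]\times[H]$, with at most $1/\eta$ agents of each type.

Each agent chooses its first action uniformly from $\{-1,0,1\}$ and stores it in its state. An active agent with first action $a$ emits $\frac a2\mathsf H_{jh}e_l$ at step $h$. Other agents emit zero. Take zero rewards and $W(y)=-N^2|y|^2/(2\sigma^2)$.

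After division by $\sqrt H$, the active signal paths are $\frac a2v_{l,j}$ with orthonormal $v_{l,j}$. Integrating out $y$ leaves the weight $e^{-\eta|S|^2/4}$. This is the law $\mu$ with $z=0$ and noise variance $2/\eta$. It factors over types.

**Step 2: The target has extra zeros.** An active agent's action has probability proportional to $\rho_0(a/2)$. Here $\rho_0$ is the even, one-dimensional blurred density of the other agents of its type. Theorem 4.1 gives $-(\log\rho_0)''\ge2\eta/5$. Hence $\rho_0(\pm\frac12)\le e^{-\eta/20}\rho_0(0)$, and

$$
\nu^*(a=0)\ge(1+2e^{-\eta/20})^{-1}\ge\frac13+\frac\eta{90}.
$$

Under any price, the probability of zero is $(1+2\cosh r)^{-1}\le1/3$ for some $r$. If $Z$ counts the active zeros, every one-pass price sampler therefore satisfies $\mathbb E_{\nu^*}Z-\mathbb E_{\hat\nu}Z\ge n\eta/90$.

**Step 3: The divergence.** Tilting $\nu^*$ by $e^{-\lambda Z}$ changes only the individual laws. Lemma C.2 gives $\mathrm{Var}(Z)\le n/2$ under every such tilt. Integrating twice in $\lambda$,

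$$
\log\mathbb E_{\nu^*}e^{-\lambda(Z-\mathbb E_{\nu^*}Z)}\le n\lambda^2/4.
$$

The variational formula for relative entropy yields

$$
\mathrm{KL}(\hat\nu\|\nu^*)\ge\sup_{\lambda\ge0}n\Big(\frac{\lambda\eta}{90}-\frac{\lambda^2}4\Big)=\frac{n\eta^2}{8100}.
$$

Finally, $n\ge\min(N,kH/(2\eta))$. ∎

**Proposition 5.2.** Further Gaussian convolution preserves log-concavity, so it suffices to take $\sigma^2=(\log n)/40$. Let $g$ be the $\mathcal N(0,\sigma^2)$ density and $b$ the largest binomial probability. Ratios of successive binomial coefficients give

$$
\Pr\big(S=\tfrac{n+1}2+j\big)\ge b(1-4j^2/n)\qquad(j\in\mathbb Z).
$$

Therefore

$$
\frac{\rho(\frac{n+1}2)-\rho(\frac n2)}b\ge\sum_jg(j)-\sum_jg(j+\tfrac12)-\frac4n\sum_jj^2g(j).
$$

By Poisson summation, the first two sums differ by at least $4e^{-2\pi^2\sigma^2}\ge4n^{-1/2}$. The last term is $O(\log n/n)$. Thus, for large $n$, the symmetric density $\rho$ is not maximal at its center, and cannot be log-concave. ∎

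**Proposition 5.3.** Take uniform actions $a\in\{\pm\frac12\}$, $\phi=a$, $\alpha=1$ and $r=-\min(|y|,1)$. The target is the uniform law tilted by $e^{-|S|}$, with normalizer at least $c/\sqrt N$. A product law $\bigotimes_i\nu_i$ therefore has divergence at least

$$
\sum_i\mathrm{KL}(\nu_i\|\mathrm{Unif})+\mathbb E|S|-C\log 2N.
$$

If at least half the agents choose $+\frac12$ with probability outside $[\frac14,\frac34]$, the first term is at least $cN$. Otherwise $\mathrm{Var}(S)\ge cN$, and the Berry–Esseen theorem gives $\mathbb E|S|\ge c\sqrt N$ for large $N$. Dividing by $N$ and using (1) completes the proof. ∎
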